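\documentclass[10pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lor}{\mathcal{L}or}

\begin{document}

\title{Finite-Rank Principal Component Analysis of Zero-Inflated Lorenz Curves from $2d+3$ Observations per Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional Principal Component Analysis (FPCA) of estimated Lorenz curves (LCs) has been justified by letting every sample size diverge. Here each of $n$ units supplies a fixed number $N$ of observations, on its own unknown scale. Two embeddings built on the dual of the LC are studied.

The first maps the zero-inflated LCs of Aletti and Bongiorno bijectively onto a Banach space. Suppose that its scalar components are bounded, that its functional component is uniformly Lipschitz and of rank at most $d\ge1$, and that the zero mass is a function of the shape of the positive part. Then $N=2d+3$ observations identify the whole law of the random LC, although the eigenfunctions and the score distribution are unknown. The modes of variation, including those of the perspective embedding, can then be estimated consistently. The condition on the zero mass cannot be dropped for any $N$, and no embedding has all its rank-$d$ laws identified by $2d$ observations.

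The second embedding is the dual curve itself, and it only requires positive values to stay away from zero. Its mean and covariance are identified among models of rank at most $d$ if and only if $N\ge2d+3$, and against alternatives of any rank if and only if $N\ge2d+4$. For bounded densities on a fixed interval and $N\ge 2d+3$, the minimax sup-norm rate at rank $d$ is $(\ln n)^{-2}$.
\end{abstract}

\paragraph{keywords.} Lorenz curves, structural zeros, double stochasticity, identifiability, incidental parameters, modes of variation

\section{Introduction}

Let $L_1,\dots,L_n$ be independent Lorenz curves (LCs) with common law $P$. Let $\Gamma_i$ be the distribution with mean one whose LC is $L_i$; it may have an atom at zero. The curves are not observed, and the data are
\begin{equation}\label{eq:data}
c_iX_i^1,\dots,c_iX_i^N,\qquad X_i^1,\dots,X_i^N\mid L_i\ \text{ i.i.d.\ with law }\Gamma_i,\qquad i=1,\dots,n.
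\end{equation}
Since an LC carries no information on scale, the constants $c_i>0$ are left unrestricted. They are incidental parameters in the sense of \citet{NS}. The question is how large $N$ must be for a Functional Principal Component Analysis (FPCA) of $P$ to be possible. It matters when units are numerous and small, as for wages within firms or expenditures within survey clusters.

FPCA of distributions usually starts from an embedding into a linear space \citep{KU,PM,Hron}. For LCs this route was opened by \citet{BG}. \citet{AB} extend it to structural zeros through a perspective embedding $\psi$, and their work is the starting point of this paper. They obtain consistent modes of variation under the two layers of randomness in \eqref{eq:data}, provided that all sample sizes diverge and the individual embedded curves are consistently estimated. The bounds of \citet{GBC} also vanish only as $N\to\infty$. For quantile functions, \citet{BHP} prove that this is unavoidable without structural assumptions, and \citet{Peng} recover the barycenter from bounded samples by modelling parametrically the law of the distribution function at each point.

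This paper shows that finite rank, the structure on which FPCA relies, can replace large samples. Both embeddings used here come from the curve $L^\star$ dual to $L$.

The first, $\chi$, records the log-odds of the zero mass, the width of the support and the log-curvature of $L^\star$. Like $\psi$, it is onto a linear space, so every reconstruction is a valid LC. Consider bounded Lipschitz models of rank at most $d$ in which the zero mass is determined by the other coordinates. Theorem~\ref{thm:law} shows that $2d+3$ observations identify $P$ itself, that at least $2d+1$ are needed whatever the embedding, and that the condition on the zero mass cannot be removed. For these models, the modes of variation of \citet{AB} are consistently estimable with $N$ fixed (Corollary~\ref{cor:modes}), although no individual curve is.

The second embedding is $L^\star$ itself. It needs a gap between zero and the positive values, but no smoothness and no condition on the zero mass. The exact thresholds for its mean and covariance are $2d+3$ when the rank is known to be at most $d$, and $2d+4$ when it is not (Theorem~\ref{thm:dual}). Theorem~\ref{thm:rate} and Proposition~\ref{pro:rootn} give rates under bounded support.

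The closest identification results treat either the scale or the heterogeneity. When all units share one LC, the sufficiency of three observations goes back to \citet{Kot}. When there is no unknown scale, two observations give the covariance of a linear embedding \citep[Remark~6.2]{BHP}, and a mixture of $m$ distributions requires $2m-1$, or $2m$ if $m$ is unknown \citep{Tei,VS}. The counterexamples below adapt the binomial constructions of the last two papers. \citet{LS} recover a low-rank covariance under unknown cyclic shifts, but they observe entire noisy signals. Several classical ideas enter the proofs: the reduction of exponential-family mixtures to Laplace transforms \citep{BN}, Prony's recurrence, and flat extensions of moment matrices \citep{CF}.

Two questions remain open. The threshold for $\chi$ is located only between $2d+1$ and $2d+3$, and models whose finite rank is assumed in $\psi$ itself are not covered.

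Section~\ref{sec:prel} fixes the notion of identification, Section~\ref{sec:emb} introduces the embeddings, and Section~\ref{sec:main} states the results. Auxiliary facts are in Appendix~\ref{app:facts} and the proofs in Appendix~\ref{app:proofs}.

\section{Preliminaries on LCs}\label{sec:prel}

An LC is a continuous, convex, non-decreasing function on $[0,1]$ with $L(0)=0$ and $L(1)=1$. LCs correspond one-to-one to laws $\Gamma$ on $[0,\infty)$ with mean one, the quantile function of $\Gamma$ being $L'$. Write $\pi=\Gamma(\{0\})$.

\begin{definition}
An LC belongs to $\Lor$ if $\pi\in(0,1)$ and its restriction to $[\pi,1]$ is of class $C^2$ with strictly positive first and second derivatives.
\end{definition}

Equivalently, $\pi\in(0,1)$ and the rest of $\Gamma$ lives on an interval $[a,b]\subset(0,\infty)$, where it has a continuous positive density. This is the class on which \citet{AB} define $\psi(L)=(\ln\frac{\pi}{1-\pi},\ln(-\ell''))$, where, for $p\in[\pi,1]$,
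\begin{equation}\label{eq:psi}
-\ell''(x(p))=L''(p)\left(\frac{L(p)+1-p}{L(p)+(1-p)L'(p)}\right)^3,\qquad x(p)=\frac{L(p)}{L(p)+1-p}.
\end{equation}
Two facts are taken from their Proposition~4: $\psi$ is a bijection onto $\R\times C([0,1])$, and $\psi^{-1}$ is continuous for the sup norms.

The \emph{share vector} of a unit is $(X^1,\dots,X^N)/\sum_jX^j$, set to $0$ when the sum vanishes. Its law is denoted by $S_N(P)$. It determines the law of every scale-invariant statistic, and in particular $S_k(P)$ for $k\le N$.

\begin{definition}
$N$ observations \emph{identify} a parameter of $P$ within a class if any two laws in the class with $S_N(P)=S_N(P')$ give it the same value.
\end{definition}

All estimators below use shares only. They therefore remain valid when the $c_i$ are random and depend on the curves. Conversely, nothing is lost by discarding the totals.

\begin{lemma}\label{lem:scale}
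Given $P,P'$ and $\varepsilon>0$, there is a law for an independent random scale $c$ under which the two laws of $(cX^1,\dots,cX^N)$ are at total variation distance at most $d_{TV}(S_N(P),S_N(P'))+\varepsilon$. In particular, a parameter that is not identified has no estimator that is consistent for every law in the class and every sequence $(c_i)$.
\end{lemma}

\section{About the Dual Embeddings}\label{sec:emb}

\subsection{The dual curve $L^\star$}

For $u\ge0$, let $L^\star(u)$ be the height at $p=1$ of the supporting line of $L$ with slope $u$. By a standard conjugacy \citep{OR},
\[
L^\star(u)=\min_{p}\{L(p)+u(1-p)\}=\int\min(u,x)\,\Gamma(dx),\qquad L(p)=\sup_{u\ge0}\{L^\star(u)-u(1-p)\}.
\]
Thus $L\mapsto L^\star$ is an isometry for the sup norms, and $L^\star$ is linear in $\Gamma$.

FPCA of $L^\star$ is carried out in $L^2([0,\infty),e^{-u}du)$. The number of non-zero eigenvalues is called the \emph{dual rank} of $P$. It is also the dimension of the smallest affine space of signed measures that contains $\Gamma$ a.s. Finite dual rank is therefore the model of \citet{KU} for the distributions normalized by their means.

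A mode of variation $m$ of $L^\star$ satisfies $m(0)=0$ and $m(\infty)=1$. It is sent back to an LC by $p\mapsto\sup_{u\ge0}\{\min(m(u),u,1)-u(1-p)\}$, and this operation does not increase sup distances.

\subsection{The bijection $\chi$}

For $L\in\Lor$, the curvature $-(L^\star)''$ is the density of $\Gamma$ on $[a,b]$. Put $R=\ln(b/a)$, and let $h$ be the density on $[0,1]$ of $Y=R^{-1}\ln(X/a)$ given $X>0$. Define
\[
\chi(L)=(\beta,\ \ln R,\ g),\qquad \beta=\ln\frac{\pi}{1-\pi},\qquad g=\ln h-\int_0^1\ln h .
\]
The last component is the centred log-ratio transform used by \citet{Hron}. The pair $(R,g)$ describes the positive part of $\Gamma$ up to scale, and is called its \emph{shape}. Let $C_0$ denote the continuous functions on $[0,1]$ with zero integral.

\begin{proposition}\label{pro:chi}
The map $\chi$ is a bijection from $\Lor$ onto $\R^2\times C_0$. Both $\chi^{-1}$ and $\psi\circ\chi^{-1}$ are continuous for the sup norms.
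\end{proposition}

\section{Modes of Variation with Bounded Sample Sizes}\label{sec:main}

\subsection{Identification of the law}

Fix $d\ge1$ and $\Lambda>0$, and consider the following assumptions on a law $P$ on $\Lor$.
\begin{itemize}
\item[\textbf{(A-1)}] Almost surely, $|\beta|$, $|\ln R|$ and the Lipschitz constant of $g$ are at most $\Lambda$. The covariance operator of $g$ has rank at most $d$.
\item[\textbf{(A-2)}] The zero mass $\pi$ is a.s.\ equal to a measurable function of $(R,g)$.
\end{itemize}
Suppose that $\chi(L)$ has a Karhunen--Lo\`eve expansion with $d$ terms, Lipschitz mean and eigenfunctions, and bounded scores. Then (A-1) holds for some $\Lambda$, whatever the joint law of the scores. Moreover, (A-2) holds whenever the span of the eigenfunctions does not contain $(1,0,0)$, the direction of pure zero inflation. In that case $\beta$ is an affine function of $(\ln R,g)$.

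\begin{theorem}\label{thm:law}
Let $P$ and $P'$ satisfy (A-1), with $S_N(P)=S_N(P')$ for some $N\ge2d+3$.
\begin{itemize}
\item[(i)] If $P$ satisfies (A-2), then $P'=P$.
\item[(ii)] In any case, the means and covariance functions of $\chi(L)$ under $P$ and $P'$ differ uniformly by at most $Ce^{-cN}$, where $C,c>0$ depend only on $d$ and $\Lambda$.
\end{itemize}
In the opposite direction, the following statements hold.
\begin{itemize}
\item[(iii)] Under (A-1) alone, no value of $N$ identifies $\E\beta$.
\item[(iv)] For $N\le2d$, two distinct laws with $d+1$ atoms each satisfy (A-1) and (A-2) and have the same $S_N$. Hence no embedding of $\Lor$ has all its laws of rank at most $d$ identified by $2d$ observations.
\end{itemize}
\end{theorem}

Among the laws satisfying (A-1), let $\widehat P_n$ be a measurable minimizer of the bounded Lipschitz distance between $S_N(\cdot)$ and the empirical law of the $n$ share vectors. For $\Psi\in\{\chi,\psi\}$, let $\mu,\alpha_j,\nu_j$ be the mean and eigenelements of $\Psi(L)$ under $P$, for the product of the Euclidean and $L^2$ inner products. The modes of variation are
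\[
M_j^k=\Psi^{-1}\big(\mu\pm k\sqrt{\alpha_j}\,\nu_j\big).
\]
Let $\widehat M_{j,n}^k$ be the same objects computed under $\widehat P_n$, with the sign of the eigenfunction aligned with $\nu_j$.

\begin{corollary}\label{cor:modes}
Assume (A-1) and (A-2), fix $N\ge2d+3$, and let $\alpha_j$ be positive and simple. For every sequence of scales, $\widehat P_n\to P$ weakly a.s., and $\Vert\widehat M_{j,n}^k-M_j^k\Vert_\infty\to0$ a.s.\ and in $L^2(\mathbb P)$, for both $\Psi=\chi$ and $\Psi=\psi$.
\end{corollary}

No rank condition is placed on $\psi(L)$, and no curve is smoothed.

\subsection{Exact thresholds for the dual curve}

The obstruction in Theorem~\ref{thm:law}(iii) disappears when the rank and the covariance are those of $L^\star$. The only assumption is that structural zeros are separated from positive values.
\begin{itemize}
\item[\textbf{(A-3)}] There is $a>0$, depending on $P$, such that $\Gamma((0,a))=0$ a.s.
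\end{itemize}
The curves need not belong to $\Lor$. Further atoms, Pareto tails and $\pi=0$ are allowed.

\begin{theorem}\label{thm:dual}
Let $d\ge0$, and consider laws satisfying (A-3).
\begin{itemize}
\item[(i)] $N$ observations identify the mean and covariance of $L^\star$ among laws of dual rank at most $d$ if and only if $N\ge2d+3$.
\item[(ii)] Let $N\ge2d+4$, let $P$ have dual rank at most $d$, and let $S_N(P')=S_N(P)$. Then $P'$ has the same dual rank, mean and covariance as $P$. This fails for $N=2d+3$.
\end{itemize}
In both parts the failure already affects the mean. It occurs for zero-inflated measures whose positive parts have $C^\infty$ densities.
\end{theorem}

With known scales two observations suffice at every rank. Ignorance of the scale therefore costs exactly $2d+1$ more, and one further observation allows the rank to be checked.

\subsection{Rates of convergence}

Let $\mathcal Q_d$ consist of the laws of dual rank at most $d$ under which the positive part of $\Gamma$ a.s.\ has a density supported in $[a,b]$ and bounded by $B$. Here $0<a<b$ and $B$ are fixed. To exclude degenerate classes, suppose that some mean-one law $\Gamma_0$ with $\pi\in(0,1)$ has, away from zero, a continuous density $f_0<B$ with compact support in $(a,b)$. Put
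\[
\Sigma_P(u,v)=\E\,[L^\star(u)L^\star(v)].
\]
Since $\Sigma_P(u,b)=\E L^\star(u)$, this kernel gives both the mean and the covariance.

\begin{theorem}\label{thm:rate}
For fixed $d\ge0$, $N$, $a$, $b$, $B$, as $n\to\infty$,
\[
\inf_{\widehat\Sigma}\ \sup_{P\in\mathcal Q_d,\ (c_i)}\E\Vert\widehat\Sigma-\Sigma_P\Vert_\infty\asymp
\begin{cases}1,&N\le2d+2,\\ (\ln n)^{-2},&N\ge2d+3.\end{cases}
\]
The same orders hold for $\E L^\star$ and for the LC dual to it.
\end{theorem}

No eigenvalue gap is assumed. The slow rate comes from fine oscillations of the density, and common summaries are much easier. Let
\[
\phi(s)=\int_{(0,\infty)}x^s\,\Gamma(dx),\qquad K(s,t)=\E[\phi(s)\phi(t)].
\]
Then $\phi(0)=1-\pi$, $\phi(1)=1$, and $\phi(2)-1$ is the squared coefficient of variation.

\begin{proposition}\label{pro:rootn}
Let $P$ have known dual rank $d$, let $\Gamma$ be a.s.\ supported in $\{0\}\cup[a,b]$, and let $N\ge2d+3$. For any integers $j,k$, the proof constructs explicit estimators $\widehat K_\varrho$, $\varrho\in(0,1)$, such that $\sqrt n\,(\widehat K_\varrho-K(j,k))$ has a centred, possibly degenerate, normal limit for all but finitely many $\varrho$.
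\end{proposition}

\appendix
\section{Appendix}

\subsection{Useful facts}\label{app:facts}

\begin{itemize}
\item[(F$_1$)] Let $\mu$ be a finite signed measure with compact support in $\R$. If $\int e^{st}\mu(dt)=O(e^{-\delta s})$ as $s\to+\infty$, then $\mu$ vanishes on $(-\delta,\infty)$. Indeed, by the Phragm\'en--Lindel\"of principle $\int e^{s(t+\delta)}\mu(dt)$ is bounded for $\Re s\ge0$, and the Paley--Wiener--Schwartz theorem applies.
\item[(F$_2$)] Let $f$ be entire with $f(0)=1$, and let $r>0$ and $0<\eta<1$. On $|s|\le r$, outside discs whose radii sum to at most $4\eta r$, one has $\ln|f(s)|\ge-(2+\ln\frac{3e}{2\eta})\ln\max_{|z|\le2er}|f(z)|$ \citep[Ch.~I, Theorem~11]{Lev}.
\item[(F$_3$)] For $M\ge2$, each function $\min(u,\cdot)$ is within $CM^{-2}$ in $L^1([a,b])$ of a polynomial of degree at most $M$, uniformly in $u$. This is Jackson's theorem \citep[Ch.~7]{DL}, since the second $L^1$ modulus of smoothness is $O(t^2)$.
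\item[(F$_4$)] Let $z_1<\dots<z_m$ and $\Omega(z)=\prod_k(z-z_k)$. The number $\Omega'(z_k)$ has sign $(-1)^{m-k}$, and $\sum_kQ(z_k)/\Omega'(z_k)=0$ for every polynomial $Q$ of degree at most $m-2$.
\end{itemize}

\begin{lemma}\label{lem:cas}
Let $\gamma_1,\dots,\gamma_r$ be linearly independent finite signed measures on $[a,\infty)$, $a>0$, with finite first absolute moments. Put $V_i(t)=\int x^t\gamma_i(dx)$. Then the Casoratian $\det[V_i(t-m)]_{1\le i\le r,\,0\le m<r}$ does not vanish identically on $\Re t<1$.
\end{lemma}
\begin{proof}
Regard $v_m=(V_i(\cdot-m))_{i\le r}$ as vectors over the field of meromorphic functions on $\Re t<1$. If the determinant vanishes, some $v_k$ with $k<r$ lies in the span of $v_0,\dots,v_{k-1}$. Replacing $t$ by $t-1$ repeatedly puts every $v_m$ in that span. All $r\times r$ determinants formed from the $v_m$ then vanish, in particular at $t=0$. Hence a non-trivial combination $\gamma$ of the $\gamma_i$ satisfies $\int x^{-m}\gamma(dx)=0$ for all $m\ge0$. The Weierstrass theorem in the variable $1/x$ gives $\gamma=0$, a contradiction.
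\end{proof}

\subsection{Proofs}\label{app:proofs}

Primes on $\E$, $K$, $A_m$ and $F_m$ refer to $P'$. The positive constants $C$ and $c$ may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\ln c$ be uniform on $[0,T]$ and put $Z=\sum_jX^j$. Given the sample, with $Z>0$, the laws of $cZ$ and $c$ are at distance $\min(1,|\ln Z|/T)$. By dominated convergence, the distance between the law of $(cX^j)_j$ and that of $c$ times the share vector tends to zero as $T\to\infty$. This proves the first claim.

If $S_N(P)=S_N(P')$, apply the claim to unit $i$ with $\varepsilon=2^{-i-1}$. The two laws of the whole data sequence are then within $1/2$. An estimator consistent for every $(c_i)$ would remain consistent under these random scales and would separate the two laws, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:chi}]
Given $(\beta,\ln R,g)$, let $\pi=e^\beta/(1+e^\beta)$, and let $Q_g$ be the quantile function of $h=e^g/\int e^g$. The unique preimage vanishes on $[0,\pi]$ and satisfies
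\[
L(\pi+(1-\pi)u)=\int_0^ue^{RQ_g}\Big/\int_0^1e^{RQ_g},\qquad u\in[0,1].
\]
As $Q_g'=1/h(Q_g)$, this curve belongs to $\Lor$, and the right-hand side depends continuously on $(R,g)$ in $C^2([0,1])$. Thus $\chi^{-1}$ is continuous. By \eqref{eq:psi}, $x$ and $\ln(-\ell''(x))$, as functions of $u$, depend continuously on $(\beta,R,g)$ in sup norm. The map $u\mapsto x$ is an increasing homeomorphism of $[0,1]$, and inversion and composition are continuous in sup norm. Hence $\psi\circ\chi^{-1}$ is continuous.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:law}. The two extreme observations are used to locate the support, and the remaining ones sample a Laplace transform in the scores.

\begin{lemma}\label{lem:key}
Let $P,P'$ satisfy (A-1), and suppose that one affine space of dimension $q$ contains $g$ a.s.\ under both. If $k\ge q+2$ and $S_k(P)=S_k(P')$, then
\begin{equation}\label{eq:tilt}
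\E[(1-\pi)^kF(R,g)]=\E'[(1-\pi)^kF(R,g)]\qquad\text{for all bounded measurable }F.
\end{equation}
\end{lemma}

\begin{proof}
Shrinking the affine space if necessary, write $g=g_0+\langle z,\nu\rangle$ with $z\in\R^q$ bounded. Here $g_0,\nu_1,\dots,\nu_q\in C_0$ are Lipschitz, and the $\nu_j$ are linearly independent. Let $\sigma$ be the image, in the variables $(R,z)$, of the signed measure $(1-\pi)^k(\int e^g)^{-k}\,d(P-P')$. It has compact support, and the claim is that $\sigma=0$.

Suppose otherwise. Let $R_*$ be the largest value of $R$ on the support of $\sigma$, and set
\[
M_s(v)=\int(R/R_*)^se^{\langle z,v\rangle}\,d\sigma,\qquad s\ge0,\quad v\in\mathbb C^q .
\]
These functions are entire in $v$, and $|M_s(v)|\le Ce^{C|\Re v|}$ uniformly in $s$.

\smallskip\noindent\underline{FIRST STEP: an integral identity.}
Consider the event that $X^1,\dots,X^k$ are positive, $X^1$ being the smallest and $X^2$ the largest. On it put $r=\ln(X^2/X^1)$ and $y_j=r^{-1}\ln(X^j/X^1)$, so that $y_1=0$ and $y_2=1$. These statistics are scale invariant.

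Write $Y^j=t+\rho y_j$. The Jacobian is $\rho^{k-2}$ and $r=R\rho$. On this event, the law of $(y_3,\dots,y_k)$ weighted by $r^s$ therefore has the continuous density
\[
\E\Big[(1-\pi)^kR^s\int_0^1\!\!\int_0^{1-\rho}\rho^{s+k-2}\prod_{j=1}^kh(t+\rho y_j)\,dt\,d\rho\Big].
\]
This density is the same under $P'$. Put $v_y(t,\rho)=\sum_{j=1}^k\nu(t+\rho y_j)$. Then, for all $s\ge0$ and all $y$,
\begin{equation}\label{eq:identity}
\int_0^1\!\!\int_0^{1-\rho}\rho^{s+k-2}e^{\sum_jg_0(t+\rho y_j)}M_s(v_y(t,\rho))\,dt\,d\rho=0 .
\end{equation}
Since $|t+\rho y_j-y_j|\le1-\rho$, the Lipschitz property gives
\begin{equation}\label{eq:lip}
|v_y(t,\rho)-v_y(0,1)|\le C(1-\rho).
\end{equation}

\smallskip\noindent\underline{SECOND STEP: a ball on which $M_s$ is not too small.}
The vectors $\nu'(y)$, taken where they exist, span $\R^q$. Otherwise a non-trivial combination of the $\nu_j$ would be constant, hence zero. Choose $y_3,\dots,y_{q+2}\in(0,1)$ at which these vectors are independent, and fix any remaining $y_j$. The continuous map $(y_3,\dots,y_{q+2})\mapsto v_y(0,1)$ has an invertible derivative at that point. By Brouwer's fixed point theorem its image contains a ball $B(v_0,2\theta)$ with $0<\theta\le1$.

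For every $\delta>0$ there are arbitrarily large $s$ with $\sup_{B(v_0,\theta)}|M_s|>e^{-\delta s}$. If not, (F$_1$) would give $\int_{\{R\in A\}}e^{\langle z,v\rangle}d\sigma=0$ for all $v\in B(v_0,\theta)$ and all Borel sets $A\subset(R_*e^{-\delta},\infty)$. By uniqueness of Laplace transforms, $\sigma$ would vanish on $\{R>R_*e^{-\delta}\}$, against the definition of $R_*$.

\smallskip\noindent\underline{THIRD STEP: a point where $M_s$ varies slowly.}
Fix a small $\varepsilon>0$. Take $s$ large and $v_1\in B(v_0,\theta)$ with $|M_s(v_1)|\ge e^{-\varepsilon s\theta^2/2}$. Define the entire function
\[
H(v)=M_s(v)\exp\Big\{-\varepsilon s\sum_{i=1}^q(v_i-v_{1,i})^2\Big\}.
\]
For real $v$ with $|v-v_1|\ge\theta$ and $s$ large, $|H(v)|<e^{-\varepsilon s\theta^2/2}\le|H(v_1)|$. So $|H|$ attains its maximum over $\R^q$ at some $v_*\in B(v_0,2\theta)$.

For $|\Im v|\le1$ and $s$ large, $|H(v)|\le Ce^{\varepsilon s}\le e^{2\varepsilon s}|H(v_*)|$. For real $v$, a real unit vector $u$ and $|\Im\zeta|\le1$, the three lines theorem yields
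\[
|H(v+\zeta u)|\le e^{2\varepsilon s|\Im\zeta|}\,|H(v_*)|.
\]
Cauchy's estimate on the circle $|\zeta|=1/(2\varepsilon s)$ now gives
\begin{equation}\label{eq:grad}
|\nabla H|\le6\varepsilon s\,|H(v_*)|\qquad\text{on }\R^q .
\end{equation}

\smallskip\noindent\underline{FOURTH STEP: the contradiction.}
Choose $y$ with $v_y(0,1)=v_*$. Identity \eqref{eq:identity} reads $\iint w\,H(v_y)\,dt\,d\rho=0$, where
\[
w=\rho^{s+k-2}\exp\Big\{\sum_jg_0(t+\rho y_j)+\varepsilon s\big(|v_y-v_1|^2-|v_*-v_1|^2\big)\Big\}>0.
\]
By \eqref{eq:lip} and \eqref{eq:grad}, it follows that
\[
\iint w\le C\varepsilon s\iint(1-\rho)\,w .
\]
For small $\varepsilon$, \eqref{eq:lip} also gives $c\rho^{s+k-2}e^{-s(1-\rho)/2}\le w\le Ce^{-s(1-\rho)/2}$. Hence the left-hand side is at least $cs^{-2}$ and the right-hand side is at most $C\varepsilon s^{-2}$. The constants depend on neither $\varepsilon$ nor $s$, so this is impossible for small $\varepsilon$.
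\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Two affine spaces of dimension at most $d$ lie in one of dimension at most $2d+1$. Lemma~\ref{lem:key} thus gives \eqref{eq:tilt} for $k=2d+3$. Since $\pi<1$, the two laws of $(R,g)$ have the same null sets. A single affine space of dimension at most $d$ therefore carries $g$ under both. A second application of the lemma gives \eqref{eq:tilt} for all $d+2\le k\le N$.

(i) Let $\pi=f(R,g)$ hold $P$-a.s., with $0<f<1$. As $d\ge1$, one has $N\ge d+4$. Using $k=d+2,d+3,d+4$,
\[
\E'[(1-\pi)^{d+2}(\pi-f)^2]=\E[(1-\pi)^{d+2}(\pi-f)^2]=0 .
\]
So $\pi=f(R,g)$ also holds $P'$-a.s. Dividing the measures in \eqref{eq:tilt} by $(1-f)^k$ shows that $(R,g)$ has the same law under both. Hence $P=P'$.

(ii) Every first or second moment of $\chi(L)$ has the form $\E[\beta^jF(R,g)]$ with $j\le2$ and $|F|\le C$. The function $\beta^j(1-\pi)^{-d-2}$ is analytic in $\pi$ near the compact interval $\{|\beta|\le\Lambda\}$. On that interval it is therefore within $Ce^{-cN}$ of a polynomial of degree $N-d-2$. Now apply \eqref{eq:tilt}.

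(iii) For a fixed shape, the law of the share vector is a polynomial of degree at most $N$ in $\pi$. Since $\beta$ is not a polynomial in $\pi$, there are $N+2$ admissible values of $\pi$ on which its divided difference is non-zero. The positive and negative parts of the weights in (F$_4$), once normalized, define two laws with equal $S_N$ and different $\E\beta$.

(iv) Take $\pi=1/2$, $R=1$ and $h(y)=1+z(y-1/2)$ for $2d+2$ small values of $z$. The law of the share vector is a polynomial of degree at most $2d$ in $z$. The weights in (F$_4$) give the two laws, and $d+1$ points span an affine space of dimension at most $d$ in any embedding.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modes}]
The bounds in (A-1) define a compact set $\mathcal K\subset\R^2\times C_0$. The covariance operator of $g$ depends continuously on a law on $\mathcal K$, and operators of rank at most $d$ form a closed set. So the laws satisfying (A-1) form a weakly compact class.

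Up to a common scale, $X^j=\mathbb I\{U_j>\pi\}\exp(RQ_g(U_j'))$ with $U_j,U'_j$ independent and uniform. This shows that $S_N$ is weakly continuous on the class, so a measurable minimizer exists. The empirical law of the shares converges a.s.\ to $S_N(P)$, and hence so does $S_N(\widehat P_n)$. By Theorem~\ref{thm:law}(i), every limit point of $\widehat P_n$ equals $P$.

By Proposition~\ref{pro:chi}, $\Psi\circ\chi^{-1}$ is continuous on $\mathcal K$. The mean and covariance function of $\Psi(L)$ under $\widehat P_n$ thus converge uniformly. The $j$-th eigenvalue and eigenfunction converge, the latter in Hilbert norm \citep[Ch.~4]{Bosq}. The eigen-equation upgrades this to the sup norm. Continuity of $\Psi^{-1}$ gives the a.s.\ statement, and bounded convergence gives the one in $L^2(\mathbb P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Under (A-3), $|\phi(s)|\le\max(1,a^{\Re s})$ for $\Re s\le1$. Each observation has conditional mean one, zeros included. Therefore, for $0\le m\le N-2$ and $-m-1<\Re s<1$,
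\begin{equation}\label{eq:lines}
A_m(s):=\E\Big[\Big(\frac{X^1}{X^2}\Big)^{s}\prod_{j=3}^{m+2}\frac{X^j}{X^2}\ ;\ X^1X^2>0\Big]=K(s,-s-m).
\end{equation}
Thus $S_N(P)$ determines $K$ on $N-1$ parallel lines. The whole of $K$ determines $\E[\Gamma\otimes\Gamma]$ on $(0,\infty)^2$, hence $\E[L^\star(u)L^\star(v)]$. Letting $v\to\infty$ gives the mean.

\smallskip\noindent\underline{Sufficiency in (i).}
Each of $K$ and $K'$ has rank at most $d+1$. So $(K-K')(s,t)=\sum_{i\le r}U_i(s)V_i(t)$ with $r\le2d+2\le N-1$, analytic $U_i$, and $V_i$ as in Lemma~\ref{lem:cas}. By \eqref{eq:lines},
\[
\sum_{i\le r}U_i(s)V_i(-s-m)=0,\qquad 0\le m<r,\quad |\Re s|<1 .
\]
By Lemma~\ref{lem:cas} this system is non-singular off a discrete set. Hence all $U_i$ vanish and $K=K'$.

\smallskip\noindent\underline{Sufficiency in (ii).}
For real $\tau$, consider the random vector $(\phi(i\tau-j))_{0\le j\le d+1}$. Its Hermitian second moment matrix has entries $A_{j+k}(i\tau-j)$ with $j+k\le N-2$. This matrix is singular under $P$, hence under $P'$, so the vector lies $P'$-a.s.\ in a fixed hyperplane.

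Take $d+2$ independent copies of $\Gamma$ under $P'$. Their Casoratian a.s.\ vanishes at $i\tau$ for all rational $\tau$, and so identically. By Lemma~\ref{lem:cas}, a non-trivial combination of the copies vanishes on $(0,\infty)$. Its total mass equals its first moment, so it is zero.

Let $r\le d+1$ be the largest number of copies that are linearly independent with positive probability. By Fubini's theorem, $\Gamma$ lies $P'$-a.s.\ in the span of $r$ fixed measures. As $\Gamma$ has mass one, the dual rank of $P'$ is at most $r-1\le d$, and (i) applies.

\smallskip\noindent\underline{Necessity.}
Let $\eta$ be a law with finite positive mean whose positive support starts at $a_0>0$. Let $\eta^\theta$ be its image under multiplication by $\theta>1$. Choose $-1/\theta<z_1<\dots<z_N$ with $\prod_k(-z_k)=1$, and put
\[
\eta_k=\frac{\eta+z_k\eta^\theta}{1+z_k},\qquad w_k=\frac{(1+z_k)^N}{z_k\,\Omega'(z_k)},\qquad \Omega(z)=\prod_k(z-z_k).
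\]
Let $F$ be bounded and scale invariant. In the polynomial $Q(z)=\int F\,d(\eta+z\eta^\theta)^{\otimes N}$, the coefficients of $1$ and $z^N$ are equal. Hence $Q(z)-Q(0)\Omega(z)=zQ_1(z)$ with $\deg Q_1\le N-2$, and (F$_4$) gives
\[
\sum_kw_k\int F\,d\eta_k^{\otimes N}=0 .
\]
In particular $\sum_kw_k=0$. Suppose that all $\eta_k$ are non-negative, and rescale them to mean one. The normalized positive and negative parts of $(w_k)$ then define laws $P,P'$ with $S_N(P)=S_N(P')$.

The mean of $\eta_k$ is proportional to $(1+\theta z_k)/(1+z_k)$, which increases strictly with $k$. After rescaling, the positive supports thus start at distinct points, and the $N$ measures are linearly independent. So $P$ and $P'$ have different means, and each has dual rank one less than its number of atoms.

For $N=2d+2$, take all $z_k>0$. Then $P$ and $P'$ have $d+1$ atoms each, which settles (i) for all $N\le2d+2$.

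For $N=2d+3$, take $\theta=2$, $z_1=-1/4$ and all other $z_k>0$. Let $\eta$ be the law of $2^GW$, where $\mathbb P(G=j)=\frac34\,4^{-j}$ for $j\ge0$ and $W$ is independent of $G$. Then $\eta_1$ is the law of $W$, so it is non-negative. The weight $w_k$ is positive exactly for $k=3,5,\dots,N$. Hence $P$ has dual rank $d$ and $P'$ has dual rank $d+1$.

In the first case $\eta$, and in the second the law of $W$, may be any zero-inflated law with a smooth density compactly supported in $(0,\infty)$.
\end{proof}

The upper bound in Theorem~\ref{thm:rate} needs a quantitative form of the argument for (i). For $P\in\mathcal Q_d$, \eqref{eq:lines} holds for all $s$, and $A_m(s)=\int x^s\,dF_m(x)$, where
\[
F_m(x)=\E\Big[\prod_{j=3}^{m+2}\frac{X^j}{X^2}\ ;\ 0<X^1\le xX^2\Big].
\]
The measure $dF_m$ lives on $[a/b,b/a]$. Put $\delta(P,P')=\sum_{m=0}^{2d+1}\Vert F_m-F'_m\Vert_{L^2([0,2b/a])}$.

\begin{lemma}\label{lem:stab}
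There is $C=C(d,a,b,B)$ such that $\Vert\Sigma_P-\Sigma_{P'}\Vert_\infty\le C\ln^{-2}(1/\delta)$ whenever $P,P'\in\mathcal Q_d$, $0<\delta\le1/2$ and $\delta(P,P')\le\delta$.
\end{lemma}

\begin{proof}
Write $\Delta=\Vert\Sigma_P-\Sigma_{P'}\Vert_\infty\le1$. If the claim fails, $\Delta\ln^2(1/\delta)\to\infty$ along a sequence of triples $(P,P',\delta)$, whose index is suppressed. Choose integers $M\to\infty$ with
\[
M^2\Delta\to\infty,\qquad M=o(\ln(1/\delta)).
\]
All entire functions below are bounded by $Ce^{C|s|}$ uniformly along the sequence. A sequence of such functions, of one or two variables, is called \emph{negligible} if, for every $A$, its supremum over $|s|\le AM$ is eventually at most $e^{-AM}$. The same word is used for numbers.

If a one-variable sequence $f$ is not negligible, apply (F$_2$) centred at a point where it is not small. This gives a subsequence along which, for every $A$,
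\begin{equation}\label{eq:cartan}
|f|\ge e^{-C_AM}\ \text{ on }|s|\le AM,\ \text{outside discs whose radii sum to at most }M/8 .
\end{equation}

\smallskip\noindent\underline{FIRST STEP: a shortest representation.}
One has $(K-K')(s,t)=\iint x^sy^te(x,y)\,dx\,dy$, where the kernel $e$ on $[a,b]^2$ satisfies $|e|\le B^2$ and has rank at most $2d+2$. Let $r$ be the least integer such that, along some subsequence,
\[
(K-K')(s,t)=\sum_{i\le r}U_i(s)V_i(t)+\text{negligible},
\]
with all $U_i,V_i$ of the form $\int_a^bx^s\gamma(x)dx$ for complex $\gamma$ bounded in $L^2$. The singular value decomposition of $e$ shows that $r\le2d+2$.

Suppose that $r\ge1$. By minimality, $U_1$ is not negligible along any further subsequence. The same holds for every combination $\sum_i\lambda_iV_i$ with $\max_i|\lambda_i|=1$, where $\lambda$ may vary along the sequence, since otherwise one $V_i$ could be eliminated.

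Let $W_k(t)=\det[V_i(t-m)]_{1\le i\le k,\,0\le m<k}$. Integration by parts gives $|A_m(s)-A'_m(s)|\le Ce^{C|s|}\delta$, which is negligible for $m\le2d+1$. By Cramer's rule, $U_1(s)W_r(-s)$ is negligible. Then $W_r$ is negligible, for otherwise \eqref{eq:cartan} would hold for both factors at a common point.

Let $k$ be the least index with $W_k$ negligible. Then $k\ge2$, because $W_1=V_1$. Pass to a subsequence on which \eqref{eq:cartan} holds for $W_{k-1}$.

\smallskip\noindent\underline{SECOND STEP: an approximate linear relation.}
Fix a large integer $A$. Some horizontal line $\Im t=\tau$ with $|\tau|\le M$ avoids the exceptional discs. So $|W_{k-1}|\ge e^{-C_AM}$ at the points $t=i\tau-j$, $0\le j\le AM$. At these points define $\lambda(t)\in\mathbb C^k$ by
\[
\lambda_k(t)=1,\qquad\sum_{l\le k}\lambda_l(t)V_l(t-m)=0,\quad 0\le m\le k-2 .
\]
For $m=k-1$ the same sum equals $W_k(t)/W_{k-1}(t)$. Thus $\lambda(t)-\lambda(t-1)$ solves a linear system with determinant $W_{k-1}(t-1)$ and negligible right-hand side. It is therefore negligible, uniformly over consecutive points.

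Let $V=\sum_l\lambda_l(i\tau)V_l/\max_l|\lambda_l(i\tau)|$. Summing the increments shows that $\max_{j\le AM}|V(i\tau-j)|$ is negligible.

Write $x^t=x^{i\tau}y^{i\tau-t}$ with $y=1/x$, and expand $y^{i\tau-t}$ around $1/a$ up to degree $AM$. Apply Cauchy's estimates on the circle of radius $1/a-1/(2b)$. The remainder on $[1/b,1/a]$ is at most $Ce^{C(|t|+M)-cAM}$, and the coefficients of the powers of $y$ are at most $e^{C(|t|+AM)}$. The constants do not depend on $A$.

Hence there is $c'>0$, independent of $A$, such that eventually $|V(t)|\le e^{-c'AM}$ for $|t|\le c'AM$. Letting $A$ grow slowly along the sequence produces a negligible normalized combination of the $V_i$. This contradicts minimality, so $r=0$.

\smallskip\noindent\underline{THIRD STEP: conclusion.}
Along a subsequence, the moments $\iint x^jy^ke(x,y)\,dx\,dy$ with $0\le j,k\le M$ are uniformly negligible. The polynomials in (F$_3$) are bounded in $L^1([a,b])$, so their coefficients are at most $e^{CM}$. Substitute them in
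\[
(\Sigma_P-\Sigma_{P'})(u,v)=\iint\min(u,x)\min(v,y)\,e(x,y)\,dx\,dy .
\]
Since $|e|\le B^2$, this gives $\Delta\le CM^{-2}$, contrary to the choice of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
It suffices to prove the upper bounds for $\Sigma_P$ and the lower bounds for $\E L^\star$.

\smallskip\noindent\underline{The case $N\le2d+2$.}
The upper bound is trivial. For the lower bound, use the example of Theorem~\ref{thm:dual}(i) with $\eta=\Gamma_0$ and $\theta$ close to $1$. Both laws then belong to $\mathcal Q_d$, and Lemma~\ref{lem:scale} applies.

\smallskip\noindent\underline{Upper bound for $N\ge2d+3$.}
The empirical versions of $F_0,\dots,F_{2d+1}$ are averages of bounded i.i.d.\ functions, with expected $L^2$ error $O(n^{-1/2})$. In a countable $\delta$-dense subset of $\mathcal Q_d$, choose $\widehat P$ whose distance from them is within $n^{-1/2}$ of the infimum. Then $\E\,\delta(\widehat P,P)\le Cn^{-1/2}$. So $\delta(\widehat P,P)\le n^{-1/4}$ except with probability $Cn^{-1/4}$, and Lemma~\ref{lem:stab} concludes.

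\smallskip\noindent\underline{Lower bound for $N\ge2d+3$.}
Fix a small $\theta>0$, and put $T=\lceil\ln n\rceil$ and $\omega=4NT/\theta$. Let $h$ be the convolution of $e^yf_0(e^y)$ with $T$ uniform densities on $[-\theta/T,\theta/T]$. Then $\Vert h^{(l)}\Vert_\infty\le C(T/\theta)^l$ for $l\le T$, and $h(y)\to e^yf_0(e^y)$ uniformly.

Let $\ln X_\pm$ have the sub-probability density $h_\pm(y)=h(y)(1\pm\theta\cos\omega y)$, the remaining mass being placed at $X_\pm=0$. The log-ratios of $k\le N$ positive observations have the compactly supported sub-density $\int\prod_{j\le k}h_\pm(y_j+t)\,dt$, with $y_1=0$.

Expand this product. The terms that depend on the sign contain an odd number of cosines. They are combinations of integrals
\[
\int e^{im\omega t}\prod_{j\le k}h(y_j+t)\,dt,\qquad m\text{ odd}.
\]
After $T$ integrations by parts, each is at most $C(kT/(\theta\omega))^T\le C4^{-T}$. The case $k=1$ controls the zero masses. The two share laws are therefore within $C4^{-T}=o(1/n)$ in total variation.

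In the same way, the means $\mu_\pm$ differ by $O(4^{-T})$ and tend to one. For large $n$, the point masses at the laws of $X_\pm/\mu_\pm$ belong to $\mathcal Q_0\subset\mathcal Q_d$.

Let $D_\pm(u)=\E\min(u,X_\pm)$. The function $(D_+-D_-)''(u)=-2\theta h(\ln u)\cos(\omega\ln u)/u$ has constant sign and modulus at least $c$ on some interval of length $c/\omega$. Hence $\Vert D_+-D_-\Vert_\infty\ge c\omega^{-2}$. Since $L^\star_\pm(u)=D_\pm(\mu_\pm u)/\mu_\pm$, it follows that $\Vert L_+^\star-L_-^\star\Vert_\infty\ge c(\ln n)^{-2}$. Lemma~\ref{lem:scale} and Le Cam's two-point bound finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rootn}]
The values of $\Gamma$ span a space of dimension $d+1$. Restriction to $(0,\infty)$ is injective on it, because mass and first moment coincide there. Hence $K(s,t)=\sum_{l=1}^{d+1}V_l(s)V_l(t)$, with entire functions $V_l$ as in Lemma~\ref{lem:cas}.

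Let $\mathbf V(s)=[V_l(s-p)]_{0\le p\le d,\ 1\le l\le d+1}$, which is invertible off a discrete set. By \eqref{eq:lines},
\begin{align*}
H_0(s)&:=\mathbf V(s)\mathbf V(-s)^{\top}=[A_{p+q}(s-p)]_{0\le p,q\le d},\\
H_1(s)&:=\mathbf V(s-1)\mathbf V(-s)^{\top}=[A_{p+q+1}(s-p-1)]_{0\le p,q\le d}.
\end{align*}
Only $A_0,\dots,A_{2d+1}$ appear, and $J(s):=H_1(s)H_0(s)^{-1}=\mathbf V(s-1)\mathbf V(s)^{-1}$.

Put $s=\zeta-k$. Then $K(j+\zeta,k-\zeta)$ is the upper left entry of $\mathbf V(s+j+k)\mathbf V(s)^{-1}H_0(s)$. The matrix $\mathbf V(s+j+k)\mathbf V(s)^{-1}$ is a telescoping product of $|j+k|$ integer translates of $J$ or of $J^{-1}$. For all but finitely many $\varrho\in(0,1)$, every matrix involved is invertible on $|\zeta|=\varrho$. The average of that entry over the circle equals $K(j,k)$.

Define $\widehat K_\varrho$ as the real part of this average, with each $A_m$ replaced by its sample mean, and as $0$ if it is undefined. The sample means are averages of bounded i.i.d.\ elements of the Hardy space of a large disc. The formula is Fr\'echet differentiable at the true $(A_m)$. The central limit theorem in Hilbert spaces and the delta method give the claim.
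\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aletti and Bongiorno(2026)]{AB} Aletti, G. and Bongiorno, E.\,G. (2026). Principal component analysis for zero-inflated probability measures via Lorenz curves. arXiv:2610.19874.
\bibitem[Barndorff-Nielsen(1965)]{BN} Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. \emph{J. Math. Anal. Appl.} 12, 115--121.
\bibitem[Bongiorno and Goia(2019)]{BG} Bongiorno, E.\,G. and Goia, A. (2019). Describing the concentration of income populations by functional principal component analysis on Lorenz curves. \emph{J. Multivariate Anal.} 170, 10--24.
\bibitem[Bosq(2000)]{Bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\bibitem[Bourarach et~al.(2026)]{BHP} Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
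\bibitem[Curto and Fialkow(1996)]{CF} Curto, R.\,E. and Fialkow, L.\,A. (1996). Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119(568).
\bibitem[DeVore and Lorentz(1993)]{DL} DeVore, R.\,A. and Lorentz, G.\,G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem[Gachon et~al.(2026)]{GBC} Gachon, E., Bigot, J. and Cazelles, E. (2026). PCA of probability measures: sparse and dense sampling regimes. arXiv:2602.02190.
\bibitem[Hron et~al.(2016)]{Hron} Hron, K., Menafoglio, A., Templ, M., Hr\r{u}zov\'a, K. and Filzmoser, P. (2016). Simplicial principal component analysis for density functions in Bayes spaces. \emph{Comput. Statist. Data Anal.} 94, 330--350.
\bibitem[Kneip and Utikal(2001)]{KU} Kneip, A. and Utikal, K.\,J. (2001). Inference for density families using functional principal component analysis. \emph{J. Amer. Statist. Assoc.} 96, 519--542.
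\bibitem[Kotlarski(1967)]{Kot} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\bibitem[Landa and Shkolnisky(2019)]{LS} Landa, B. and Shkolnisky, Y. (2019). Multi-reference factor analysis: low-rank covariance estimation under unknown translations. arXiv:1906.00211.
\bibitem[Levin(1964)]{Lev} Levin, B.\,Ja. (1964). \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society.
\bibitem[Neyman and Scott(1948)]{NS} Neyman, J. and Scott, E.\,L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Ogryczak and Ruszczy\'nski(2002)]{OR} Ogryczak, W. and Ruszczy\'nski, A. (2002). Dual stochastic dominance and related mean-risk models. \emph{SIAM J. Optim.} 13, 60--78.
\bibitem[Peng et~al.(2026)]{Peng} Peng, J., Stijven, F., Wang, L. and Gilbert, P.\,B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
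\bibitem[Petersen and M\"uller(2016)]{PM} Petersen, A. and M\"uller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. \emph{Ann. Statist.} 44, 183--218.
\bibitem[Teicher(1963)]{Tei} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.
\bibitem[Vandermeulen and Scott(2019)]{VS} Vandermeulen, R.\,A. and Scott, C.\,D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
\end{thebibliography}

\end{document}
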